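# Forgetting Instead of Experimenting: Myopic Pricing in a Changing Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who always charges the price that is best for her least squares demand estimate may never learn the right price. The standard remedy is price experimentation. We show that discarding old data, which a changing environment requires in any case, is also a remedy. In the linear demand model with unknown intercept and slope, we study a seller who refits to the last $N$ observations in every period and prices myopically, subject only to a rule against lingering at an end of the price range. From any history, and under slow drift, her loss per period falls to $O(N^{-1/2}\log^5N)$. Up to the logarithmic factor, this is what the experimenting policy of Keskin and Zeevi achieves with the same memory. We then show that if each new myopic price is phased in gradually, the regret under a quadratic variation budget $1\le B\le T$ is $O(B^{1/3}T^{2/3})$, which is the minimax rate. Both policies are deterministic and schedule no price tests.

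*Key words:* revenue management, certainty equivalence, incomplete learning, moving window, changing environment, regret.

## 1. Introduction

### 1.1. Background and overview

A retailer can price from data by regressing recent sales on recent prices and posting the price that maximizes fitted revenue. Theory gives little support to such *myopic* rules. When all past data are used, prices can converge too quickly for the slope of the demand curve to be identified, and their limit need not be optimal [14, 8]. Policies with performance guarantees therefore perturb prices on purpose.

Keskin and Zeevi [12] studied this problem when the demand curve changes over time. For a quadratic variation budget $B$ and horizon $T$, they showed that the best achievable regret has order $B^{1/3}T^{2/3}$. Their policies use two devices. Scheduled price tests create information, and a moving window or decaying weights depreciate it.

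This paper asks whether the second device makes the first unnecessary. Depreciation seems at first to aggravate the problem, since a myopic seller already has too little information. But a wrong price is sustained by a few old and misleading observations, and a moving window eventually removes them. What has to be decided is whether the disturbance that follows moves the seller toward the optimum or merely toward another wrong price.

### 1.2. Main contributions and qualitative insights

**A moving window removes incomplete learning.** Theorem 1 concerns a seller who refits to the last $N$ periods after every observation. If the environment has been calm for $r$ periods, then whatever happened earlier, her mean squared pricing error is at most of order
$$N^{-1/2}+(N/r)^2,$$
up to logarithmic factors. The moving window policy of [12] spends about $2\sqrt N$ of every $N$ periods on tests, so its loss per period is itself of order at least $N^{-1/2}$. Theorem 2 deduces sublinear regret for the myopic seller over the whole quadratic variation class.

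**The minimax rate does not require experiments.** Theorem 3 concerns a seller who gives each new myopic price to half of her customers, the preceding one to a quarter, and so on. Her regret is $O(B^{1/3}T^{2/3})$, with no logarithmic loss. The disagreement among her recent estimates supplies the price dispersion that she needs.

**Accuracy without a large information matrix.** The usual analysis shows that the Fisher information is large and infers that estimates are accurate. Our proof of Theorem 1 allows the information in the window to remain of order one for long stretches. We show instead that a seller who charges a wrong price can do only a bounded amount of price movement before the error is exposed. She therefore cannot wander away from the optimum. Since the window also prevents her prices from settling, she cannot remain at a wrong price either.

**Organization of the paper.** Section 2 states the model. Section 3 treats the moving window policy, and Section 4 the staggered policy. Section 5 records the limits of the results. Proofs are in the appendices.

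### 1.3. Related literature

Iterated least squares control goes back to Anderson and Taylor [2]. Lai and Robbins [14] proved that it can be inconsistent, and den Boer and Zwart [8] and Keskin and Zeevi [11] did the same for pricing. Slivkins et al. [17] characterize such failures for finite reward structures. Positive results for myopic pricing and related bandit policies typically rely on an outside source of variation, such as covariates [3, 15], inventory constraints [9] or offline data [4]. Our model has none.

The idea that limited memory can help a myopic decision maker is due to Keskin and Zeevi [13], which is the closest earlier work. They study a control problem with a single unknown sensitivity parameter, and show that adaptively limiting the memory improves accuracy in static and slowly varying environments. Here both intercept and slope are unknown, so *every* constant price is uninformative about the slope. Our window is fixed, and we obtain regret rates.

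For changing demand, work since [12] has treated high-dimensional covariates [19] and unknown variation budgets [10]; see also [18]. In particular, Jiang and Zhao [10] attain the minimax rate up to logarithms without knowing $B$. All of these policies explore deliberately. We know of no published policy that attains this rate without doing so.

Bursts caused by insufficient excitation are familiar in adaptive control [1], as are escapes from self-confirming beliefs under discounted learning in macroeconomics [7]. The geometric age profile of prices in Section 4 is borrowed from Calvo [6].

## 2. Problem formulation

**Basic model elements.** We follow [12]. In period $t$ the seller posts $p_t\in[\ell,u]$, where $0<\ell<u$, and observes
$$D_t=\alpha_t+\beta_tp_t+\epsilon_t .$$
The unknown sequence $\theta_t=(\alpha_t,\beta_t)$ is deterministic and lies in a compact rectangle $\Theta$ on which $\beta<0$. The optimal price $\varphi(\theta)=-\alpha/(2\beta)$ is interior, and we fix $\mu>0$ with $\varphi(\Theta)\subseteq[\ell+2\mu,u-2\mu]$.

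The shocks are i.i.d. with mean zero and variance $\sigma^2$. We assume that they are sub-Gaussian and have a bounded density. Let $\mathcal F_t$ be the history through period $t$, so that $p_{t+1}$ is $\mathcal F_t$-measurable.

**Changing environment and performance metric.** The class $\mathcal V(T,B)$ consists of the sequences with $\sum_k\|\theta_{t_k}-\theta_{t_{k-1}}\|^2\le B$ for all $1\le t_0<t_1<\dots\le T$. Regret is the expected sum of relative revenue losses, which equals
$$\Delta_{\boldsymbol\theta}(T)=\mathbb E\sum_{t=1}^T\frac{x_t^2}{\varphi(\theta_t)^2},\qquad x_t:=p_t-\varphi(\theta_t).$$

**Myopic prices.** For a set $I$ of past periods, let $\bar p$ and $\bar D$ be the average price and demand on $I$, and put
$$J(I)=\sum_{s\in I}(p_s-\bar p)^2,\qquad S(I)=\sum_{s\in I}(p_s-\bar p)D_s .$$
The least squares line is $f(p)=\bar D+\hat\beta(p-\bar p)$. Here $\hat\beta=S(I)/J(I)$, or $\hat\beta=0$ if $J(I)=0$. Write $\hat\theta$ for its intercept and slope. The *myopic price* $q(I)$ maximizes $pf(p)$ over $[\ell,u]$, with ties resolved in favor of $u$.

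We make one exception, called the *boundary rule*. If the maximizer is an endpoint and $\bar p$ is already within $\mu$ of that endpoint, then $q(I)=(\ell+u)/2$. The seller knows that the optimum is interior, so she does not linger at the boundary. Remark 1 and Theorem 3 give conditions under which this rule can be dropped.

Two properties of $q=q(I)$ are used throughout. The first-order condition gives
$$\text{either}\quad |q-\bar p|\ge\mu,\qquad\text{or}\quad J(I)>0\ \text{ and }\ f(2q)=0. \tag{2.1}$$
Also, if $\hat\theta$ is close enough to some $\theta\in\Theta$, the maximizer is interior and $q=\varphi(\hat\theta)$. Hence
$$|q-\varphi(\theta)|\le C\min\{1,\|\hat\theta-\theta\|\}\qquad\text{for all }\theta\in\Theta. \tag{2.2}$$

Positive constants $c$ and $C$ may change from line to line. They depend only on $\Theta,\ell,u,\mu$, the shock distribution, and quantities declared to be fixed.

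## 3. Analysis of the myopic moving window policy

### 3.1. The policy and its performance

Let $N$ be a positive multiple of 4, $L=\log N$, and $W_t=\{t-N+1,\dots,t\}$. The policy $\mathsf{MW}(N)$ chooses its first $N$ prices in any nonanticipating way and then sets
$$p_{t+1}=q(W_t),\qquad t\ge N .$$
We write $\bar p_t,\bar D_t,J_t,S_t,\hat\beta_t,f_t$ for the statistics of $W_t$, and put
$$z_{t+1}=p_{t+1}-\bar p_t,\qquad y_t=\bar p_t-\varphi(\theta_t),\qquad R_t^2=\frac1N\sum_{s\in W_t}x_s^2 .$$
An interval of periods is *calm* if all $s,t$ in it satisfy
$$\|\theta_t-\theta_s\|^2\le \max\{N,|t-s|\}/N^2 .$$
This allows diffusive drift, which can carry the parameters across $\Theta$ in $O(N^2)$ periods.

**Theorem 1 (self-correction).** *Fix $A\ge1$. Suppose that periods $t-r+1,\dots,t$ are calm, where $r\ge N$. Under $\mathsf{MW}(N)$, conditionally on any history through period $t-r$, with probability at least $1-CN^{-A}$,*
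$$R_t^2\le C\left[\frac{L^5}{\sqrt N}+\Big(\frac{NL^5}{r}\Big)^2\right].$$

**Theorem 2 (regret of the myopic moving window).** *If $\{1,\dots,T\}$ can be split into $K$ calm intervals, then under $\mathsf{MW}(N)$*
$$\Delta_{\boldsymbol\theta}(T)\le C\log^5N\,\Big(\frac T{\sqrt N}+KN\Big).$$
*Every $\boldsymbol\theta\in\mathcal V(T,B)$ admits such a split with $K\le1+BN$.*

In a static environment, the long-run regret per period is thus $O(N^{-1/2}\log^5N)$ from any initial data. Tuning the window gives the following bounds for $1\le B,K\le T$, up to a factor $C\log^5T$.

| Environment | Order of $N$ | Regret |
|---|---|---|
| $K-1$ changes of arbitrary size | $(T/K)^{2/3}$ | $K^{1/3}T^{2/3}$ |
| Even drift, $\lVert\theta_t-\theta_s\rVert^2\le B\lvert t-s\rvert/T$ | $(T/B)^{1/2}$ | $B^{1/4}T^{3/4}$ |
| Any sequence in $\mathcal V(T,B)$ | $(T/B)^{2/5}$ | $B^{1/5}T^{4/5}$ |

**Remark 1.** The boundary rule serves only for recovery from gross errors. If the whole horizon is calm, there is $c>0$ such that the event "$R_N\le c$ and the rule is ever invoked" has probability at most $CTN^{-A}$. From a moderately accurate start, the unmodified myopic rule therefore produces the same prices with high probability.

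### 3.2. Noise in least squares cannot be steered away

One might suspect that feedback lets the seller keep moving her price while holding the estimate near a wrong value. The next inequality limits this for every nonanticipating rule. It is a logarithmic form of Burkholder's weak-type inequality for the square function [5], and we give a short direct proof.

**Lemma 1 (noise cannot be steered away).** *Let $h\le N$, and let $\xi_s$ be $\mathcal F_{s-1}$-measurable with $|\xi_s|\le u-\ell$. Put $X=\sum_{s=t+1}^{t+h}\xi_s\epsilon_s$. For every $\mathcal F_t$-measurable $\Gamma$,*
$$\mathbb E\Big[\Big(\sum_{s=t+1}^{t+h}\xi_s^2\Big)^{1/2}\,\Big|\,\mathcal F_t\Big]\le CL\,\mathbb E\big[\,|X+\Gamma|\;\big|\,\mathcal F_t\big]+CN^{-3}.$$

The freedom to choose $\Gamma$ is what makes the moving window tractable. Old shocks have influenced every later price, but over a short block their contribution is essentially known in advance.

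### 3.3. Stalls at a wrong price

In this subsection, fix $A\ge1$, let $N$ be sufficiently large, and assume that periods $1,\dots,H$ are calm, where $H\le N^2$. Let $\mathcal E_t$ be the event that
$$\Big|\sum_{i\in I}\epsilon_i\Big|\le C_0\sqrt{L|I|},\qquad \Big|\sum_{i\in I}(p_i-b)\epsilon_i\Big|\le C_0\sqrt{L\Big(1+\sum_{i\in I}(p_i-b)^2\Big)}, \tag{3.1}$$
$$|D_{s-N+1}-\bar D_s|\ge N^{-A-5} \tag{3.2}$$
for all intervals $I\subseteq[1,t]$ with $|I|\le N$, all $b\in[\ell,u]$, and all $N\le s\le t$. Appendix A checks that $\mathbb P(\mathcal E_H^c)\le N^{-A-1}$ for a suitable $C_0$.

**Lemma 2 (prices do not settle).** *There is a constant $C_1$ such that, for $n_1=3N\lceil C_1L\rceil$ and $N\le a\le H-n_1$,*
$$\mathbb P\Big(\sum_{t=a+1}^{a+n_1}z_t^2\le L^{-2},\ \mathcal E_{a+n_1}\ \Big|\ \mathcal F_a\Big)\le\frac12 .$$

Put $\eta_0=L^{5/2}N^{-1/4}$. A *level* is a number $\eta=2^i\eta_0\le2(u-\ell)$, where $i\ge0$ is an integer. Fix a constant $\kappa\ge5$. An *$\eta$-stall* is an interval in $[N,H]$ on which
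$$\eta/2\le|y_t|\le\kappa\eta\qquad\text{and}\qquad J_t\le\kappa L/\eta^2 .$$
During a stall the average price is wrong, and the window holds too little information to guarantee a correction.

**Lemma 3 (stalls are short and nearly motionless).** *With probability at least $1-N^{-A}$, the event $\mathcal E_H$ occurs and the following holds for every level $\eta$. Each $\eta$-stall lasts at most $CNL^5/\eta$ periods, and $y_t$ varies by at most $\eta$ during it.*

**Rough proof sketch.** To sustain an error $\eta$, the least squares score must stay near a multiple of $\eta J_t$ with a fixed sign. Its martingale part has mean zero, so the score must be supplied by the bias due to feedback and drift. This bias is controlled by the total movement $Z=\sum|z_t|$. Thus information is bounded by movement.

Conversely, the myopic rule pins the score near a known value whenever $z_t$ is small. By Lemma 1, movement is then bounded by information. On blocks of length $N/L^4$, the product of the two coefficients is less than one, and we obtain $\mathbb EZ=O(\sqrt N/\eta)$ however long the stall lasts. A version of this bound, combined with Lemma 2, also limits the duration.

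Theorem 1 follows because a large error that is not part of a stall is corrected within one window.

## 4. Staggered myopic prices

Theorem 1 requires the drift within a window to be $O(N^{-1/2})$, because slow price movements are confounded with slow shifts in demand. The longer windows needed for the minimax rate call for different prices to be charged at nearly the same time. Gradual adoption of new prices has this effect.

### 4.1. The policy

Let $m=2^n$ with $n\ge1$, and divide time into cycles $I_1,I_2,\dots$ of $m$ periods. Position $i\in\{1,\dots,m\}$ in a cycle has *class* $j$ if $2^j$ is the largest power of two dividing $i$. Class $j$ contains $m_j=m2^{-j-1}$ positions for $j<n$, and $m_n=1$.

Fix two distinct initial prices $q_0,q_1$, and put $q_k=q_0$ for $k<0$. The policy $\mathsf{SW}(m)$ charges $q_{k-j}$ in the class $j$ periods of cycle $k$, where
$$q_{k+1}=q(I_k),\qquad k\ge1 .$$
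After the first $n+1$ cycles, every price is the myopic price for a recent window. The average lag $j$ is less than one cycle.

### 4.2. Performance of the staggered policy

Let $V_k=J(I_k)/m$ be the variance of the prices in cycle $k$.

**Lemma 4 (self-sustaining dispersion).** *Fix $r\ge1$. Under $\mathsf{SW}(m)$, for every sequence $\boldsymbol\theta$ in $\Theta$ and every $k$,*
$$\mathbb E\,(1+mV_k)^{-r}\le Cm^{-r/2}.$$

Dispersion can at most halve from one cycle to the next, up to rounding. When it is small, the next estimate is noisy and lands far from the current prices, which restores it. The two effects balance at $V_k\asymp m^{-1/2}$. This is the dispersion that the price tests of [12] are designed to produce.

**Theorem 3 (rate optimality without experiments).** *Under $\mathsf{SW}(m)$, every $\boldsymbol\theta\in\mathcal V(T,B)$ satisfies*
$$\Delta_{\boldsymbol\theta}(T)\le C\Big(\frac T{\sqrt m}+m(1+B)\Big).$$
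*If $1\le B\le T$ and $m$ is within a factor two of $(T/B)^{2/3}$, then $\Delta_{\boldsymbol\theta}(T)\le CB^{1/3}T^{2/3}$. If also $B\le T^{1/5}$, this bound holds with the boundary rule removed.*

This matches the lower bound of order $B^{1/3}T^{2/3}$ in [12, Theorem 1], which is proved there with Gaussian shocks and applies to policies that may experiment freely.

## 5. Concluding remarks

**Information depreciation as a source of learning.** Both policies are tuned through a single parameter, the length of the seller's memory. Choosing that length also secures enough learning, so a separate frequency of experimentation is not needed.

**Scope of the results.** We do not claim that the exponents following Theorem 2 are tight. Minimax optimality is proved only for the staggered policy, and its tuning uses $B$. Our assumptions on the shocks are stronger than those of [12]: we need sub-Gaussian tails and a bounded density. Recovery from arbitrary histories uses the boundary rule, and we have not determined whether the rule is necessary for this. Smoothly decaying weights and multiple products are not covered.

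## Appendix A: Preliminaries for Section 3

**Geometry of moving averages.** The quantity $J(I)=\min_b\sum_{s\in I}(p_s-b)^2$ increases with $I$. The mean prices on two intervals satisfy $|I\cap I'|(\bar p_I-\bar p_{I'})^2\le2J(I)+2J(I')$. For intervals of length at most $N$ that share at least $N/4$ periods, it follows that
$$N(\bar p_I-\bar p_{I'})^2+J(I\cup I')\le C\big(J(I)+J(I')\big). \tag{A.1}$$
Put $w_s=N^{-1}\sum_{i=1}^N(p_s-p_{s-i})^2$, and note that $z_s^2\le w_s$.

**Lemma A.1.** *For any price sequence and $N\le a\le b$,*
$$\sum_{t=a+1}^b|p_t-p_{t-N}|\le C\Big(\sqrt{NJ_a}+\sum_{t=a+1}^b|z_t|\Big), \tag{A.2}$$
$$\max_{a\le t\le b}J_t+\frac1N\sum_{t=a}^bJ_t\le C\Big(J_a+\sum_{t=a+1}^bz_t^2\Big), \tag{A.3}$$
$$\sum_{s=a+1}^bw_s\le C(J_a+J_b)\qquad\text{if }b-a\le N/2. \tag{A.4}$$

*Proof.* For $t\ge a$ define
$$g_t=\sum_{i=0}^{N-1}\frac{2(N-i)}{N(N+1)}\,p_{t-i},$$
and put $g_t=g_a$ for $t<a$. Direct calculation gives, for $t\ge a$,
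$$g_{t+1}-g_t=\frac{2z_{t+1}}{N+1},\qquad \bar p_t-g_t=\sum_{i=0}^{N-1}\lambda_ip_{t-i},\qquad \lambda_i=\frac{2i+1-N}{N(N+1)} .$$
Here $\sum\lambda_i=0$, $\sum|\lambda_i|\le1/2$ and $|\lambda_i|\le1/N$.

Let $d_t=p_t-g_{t-1}$ and $\gamma_t=(2/N)\sum_{s\in W_t,\,s>a}|z_s|$. Then $|g_t-g_s|\le\gamma_t$ for $t-N\le s\le t$. Since $d_{t+1}=z_{t+1}+\sum_i\lambda_i(p_{t-i}-g_t)$,
$$|d_{t+1}|\le|z_{t+1}|+\sum_i|\lambda_i|\,|d_{t-i}|+\gamma_t/2 .$$
In either the $\ell_1$ or the $\ell_2$ norm, $\|\gamma\|_{[a,b]}\le2\|z\|_{(a,b]}$. Taking norms in the last display and rearranging gives
$$\|d\|_{(a-N,b]}\le2\|d\|_{W_a}+4\|z\|_{(a,b]} .$$
Since $|\bar p_a-g_a|\le\sqrt{J_a/N}$, the norm $\|d\|_{W_a}$ is at most $2\sqrt{J_a}$ in $\ell_2$ and $2\sqrt{NJ_a}$ in $\ell_1$.

Now (A.2) follows from $|p_t-p_{t-N}|\le|d_t|+|d_{t-N}|+\gamma_{t-1}$. Inequality (A.3) follows from
$$J_t\le\sum_{s\in W_t}(p_s-g_t)^2\le2\sum_{s\in W_t}d_s^2+8\sum_{s\in W_t,\,s>a}z_s^2 .$$
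Finally, centering all prices at their mean on $W_a\cup W_b$ shows that the sum in (A.4) is at most $3J(W_a\cup W_b)$. Apply (A.1). ∎

For the rest of Appendices A and B, we work in the setting of Section 3.3 unless stated otherwise.

**Probability of $\mathcal E_H$.** The first bound in (3.1) is a union of sub-Gaussian tail bounds. For the second, fix $I$, a point $b$ in a grid of mesh $1/N$, and $\lambda=\pm2^{-k}\sqrt L$ with integer $0\le k\le CL$. The exponential supermartingale gives
$$\lambda\sum_I(p_i-b)\epsilon_i\le C\lambda^2\sum_I(p_i-b)^2+(A+10)L$$
with probability at least $1-N^{-A-10}$. Take a union bound, and choose $4^k$ of order $1+\sum_I(p_i-b)^2$. The first bound in (3.1) extends the result from the grid to all $b$.

Given $\mathcal F_{s-1}$, the difference in (3.2) is affine in $\epsilon_s$ with coefficient $-1/N$. So (3.2) fails at $s$ with probability at most $CN^{-A-4}$. Altogether $\mathbb P(\mathcal E_H^c)\le N^{-A-1}$.

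**Consequences of $\mathcal E_t$.** Put $\delta=\sqrt{L/N}$ and
$$\epsilon_s^t=D_s-\alpha_t-\beta_tp_s,\qquad M_t=\sum_{s\in W_t}(p_s-\bar p_t)\epsilon_s^t,\qquad\psi_t=-\frac{2\beta_ty_t}{\bar p_t}.$$
Calmness gives $|\epsilon_s^t-\epsilon_s|\le CN^{-1/2}$ for $s\in W_t$. By Cauchy–Schwarz, whenever (3.1) holds on $I\subseteq W_t$, it also holds with $\epsilon^t$ in place of $\epsilon$ and a larger constant. On $\mathcal E_t$ we therefore have
$$|M_t|\le C\sqrt{L(1+J_t)},\qquad|\bar D_t-\alpha_t-\beta_t\bar p_t|\le C\delta. \tag{A.5}$$
Since $S_t=\beta_tJ_t+M_t$ and $J_t\le CN$, (2.2) yields, for $N\le t<H$,
$$x_{t+1}^2\le CL/(1+J_t). \tag{A.6}$$

Next let $G_t=\bar D_tJ_t+\bar p_tS_t$. Both $|S_t|$ and $|G_t|$ are at most $C(J_t+L)$. In the second case of (2.1), $G_t=-2z_{t+1}S_t$. So in both cases $|G_t|\le C(J_t+L)|z_{t+1}|$. By (A.5), $G_t=\bar p_t(M_t-\psi_tJ_t)+O(\delta J_t)$. Hence
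$$|M_t-\psi_tJ_t|\le C(J_t+L)|z_{t+1}|+C\delta J_t. \tag{A.7}$$

## Appendix B: Proofs of the results in Section 3

### Proof of Lemma 1

All expectations are conditional on $\mathcal F_t$. Let
$$\rho_s^2=N^{-6}+\sum_{i=t+1}^s\xi_i^2,\qquad Y=\sum_{s=t+1}^{t+h}\frac{\xi_s\epsilon_s}{\rho_s}.$$
The weights are predictable and $\xi_s^2/\rho_s\ge\rho_s-\rho_{s-1}$, so
$$\mathbb E[XY]=\sigma^2\,\mathbb E\sum_s\xi_s^2/\rho_s\ge\sigma^2(\mathbb E\rho_{t+h}-N^{-3}).$$
Also $\sum_s\xi_s^2/\rho_s^2\le\log(\rho_{t+h}^2/\rho_t^2)\le CL$. Thus $Y$ is sub-Gaussian with variance proxy $CL$.

Since $\mathbb EX^2\le CN$, Cauchy–Schwarz gives $\mathbb E[|XY|;|Y|>C'L]\le CN^{-3}$ for a large enough $C'$. Hence $\mathbb E[XY]\le C'L\,\mathbb E|X|+CN^{-3}$. Finally, $\Gamma=\mathbb E(X+\Gamma)$ implies $\mathbb E|X|\le2\mathbb E|X+\Gamma|$. ∎

### Proof of Lemma 2

Let $F$ be the event in the lemma, and split $(a,a+n_1]$ into thirds. On $F$, every $|z_t|$ in this interval is at most $1/L$. The second case of (2.1) then gives, for $a\le t<a+n_1$,
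$$J_t>0,\qquad f_t(2p_{t+1})=0,\qquad|\hat\beta_t|=\frac{|\bar D_t|}{\bar p_t+2z_{t+1}}\le C. \tag{B.1}$$

*Step 1: the information becomes small.* On $F$, (A.3) shows that within $CN$ periods of any time $b$ in the first third there is a time $t$ with $J_t\le(J_b+L^{-2})/4$. Starting from $J_a\le CN$, we reach $J_t\le L^{-2}$ after $O(L)$ repetitions. If $C_1$ is large, this happens in the first third. By (A.3) again, $J_t\le CL^{-2}$ from then until $a+n_1$.

*Step 2: some observation has appreciable influence.* When $J_t>0$, put $\omega_t=|p_t-\bar p_t|/J_t$. We claim that on $F$ some $t$ in the middle third has $\omega_t\ge4/(\ell N)$.

Suppose not. We have
$$z_t=(p_t-\bar p_t)+\frac{p_t-p_{t-N}}N,\qquad |p_t-p_{t-N}|\le\sqrt{2J_t}+\sqrt{2J_{t-1}}.$$
So $z_t^2\le C(J_t+J_{t-1})/N^2$ in the middle third. There the sum of $z_t^2$ can be absorbed into the left side of (A.3), and the iteration of Step 1 works without the term $L^{-2}$. For large $C_1$, the middle third then contains an interval $[b,b+N]$ with
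$$0<J^*:=\max_{b\le t\le b+N}J_t\le N^{-2A-12}.$$

Now use the identity
$$S_t-S_{t-1}=(p_t-\bar p_t)(D_t-D_{t-N})+(p_t-p_{t-N})(D_{t-N}-\bar D_{t-1}).$$
For $b<t\le b+N$, the left side is $O(J^*)$ by (B.1). So is the first term on the right, because $|D_t-D_{t-N}|\le C\sqrt L$. By (3.2), $|p_t-p_{t-N}|\le CN^{A+5}J^*$.

Summing the increments of $\bar p_t$ and using $|p_t-\bar p_t|\le J^*$, we find that all prices in $(b-N,b+N]$ are within $CN^{A+5}J^*$ of $\bar p_b$. Thus $J^*\le CN^{2A+11}(J^*)^2$, a contradiction for large $N$.

*Step 3: influence is amplified.* Let $\pi_t$ be the mean of $p_{t-N+2},\dots,p_t$. It is $\mathcal F_{t-1}$-measurable, and
$$p_{t+1}-\bar p_{t+1}=(1-1/N)(p_{t+1}-\pi_t).$$
On $F$, for $a+n_1/3<t\le a+n_1-2$, (B.1) and Step 1 give a constant $C'$ with
$$|f_t(2\pi_t)|=2|\hat\beta_t|\,|p_{t+1}-\pi_t|\le C'\min\{1,L^{-2}\omega_{t+1}\}. \tag{B.2}$$

Call $t$ *exceptional* if $J_t>0$, $\omega_t\ge4/(\ell N)$ and $|f_t(2\pi_t)|\le2C'L^{-2}\omega_t$. Given $\mathcal F_{t-1}$, the value $f_t(2\pi_t)$ is affine in $\epsilon_t$ with coefficient
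$$\frac1N+\frac{(2\pi_t-\bar p_t)(p_t-\bar p_t)}{J_t}.$$
Since $2\pi_t-\bar p_t\ge\ell/2$, this coefficient has modulus at least $\ell\omega_t/4$ when $\omega_t\ge4/(\ell N)$. By the density bound, $t$ is exceptional with conditional probability at most $CL^{-2}$.

The first time that satisfies the claim of Step 2 is a predictable time. The probability of an exceptional period among the $\lceil2\log_2N\rceil+1$ periods starting there is therefore at most $C/L\le1/2$. If $F$ occurs and there is no such period, (B.2) shows that $\omega_t$ at least doubles at each step. At the last of these periods $\omega_t\ge4N/\ell$, so $|f_t(2\pi_t)|>C'$. This contradicts (B.2). ∎

### Proof of Lemma 3

Set $\theta_t=\theta_H$ for $t>H$. Fix a level $\eta$, and put $\bar J=\kappa L/\eta^2$ and $h=\lfloor N/L^4\rfloor$. Because $\eta_0\le\eta\le C$, for large $N$
$$L\le C\bar J,\qquad\bar J\le h\delta,\qquad\sqrt{N\bar J}\le\eta h,\qquad \eta\bar J+\sqrt{L\bar J}\le CL/\eta. \tag{B.3}$$

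Fix $a\in[N,H]$, and write $\mathbb E_a$ for expectation given $\mathcal F_a$. Assume that $\mathcal E_{a-1}$ and the stall conditions at $a$ hold. Let $\tau$ be the largest $s\in[a,H]$ such that $[a,s]$ is an $\eta$-stall and $\mathcal E_{s-1}$ holds. Then $\{s\le\tau\}\in\mathcal F_{s-1}$ for $s>a$, and $\mathcal E_t$ holds for $t<\tau$. Since $|y_{t+1}-y_t|\le CN^{-1/2}$, the sign $\varsigma$ of $y_t$ is constant on $[a,\tau]$.

Define
$$Z=\sum_{s=a+1}^\tau|z_s|,\qquad\Lambda=\bar J+\frac1N\sum_{t=a}^{\tau-1}J_t,\qquad X_t^k=\sum_{s=t+1}^{t+k}z_s\epsilon_s\mathbf 1\{s\le\tau\},$$
and let $v_s=|z_s|+|p_s-p_{s-N}|$. We have
$$\sum_{s=a+1}^\tau v_s\le C\big(Z+\sqrt{N\bar J}\big),\qquad\sum_{s=a+1}^\tau w_s\le C\Lambda. \tag{B.4}$$
The first bound is (A.2). For the second, cut $(a,\tau]$ along a grid of spacing $N/2$, apply (A.4) to each piece, and average over the offsets of the grid.

By (A.4), the sum of $z_s^2$ over at most $N$ consecutive periods in $(a,\tau]$ is at most $C\bar J$. Each $X_t^k$ with $k\le N$ is thus sub-Gaussian with variance proxy $C\bar J$, and
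$$\mathbb E_a\max_{a\le t\le H}|X_t^k|\le CL/\eta. \tag{B.5}$$

*Step 1: decomposition of the score.* For $k\le N$ let
$$P_t^k=\sum_{s=t+k-N+1}^t(p_s-\bar p_t)\epsilon_s^{t+k}.$$
This is $\mathcal F_t$-measurable, and $P_t^N=0$. Summation by parts gives
$$M_{t+k}=P_t^k+\sum_{s=t+1}^{t+k}z_s\epsilon_s^{t+k}-\sum_{i=t+1}^{t+k}\frac{p_i-p_{i-N}}N\sum_{s=t+k-N+1}^i\epsilon_s^{t+k}.$$
For $a\le t$ and $t+k<\tau$, the inner sums are $O(\sqrt{NL})$. Hence
$$|M_{t+k}-P_t^k-X_t^k|\le C\delta\sum_{s=t+1}^{t+k}v_s. \tag{B.6}$$

*Step 2: information is bounded by movement.* We have $\varsigma\psi_t\ge c\eta$ and $\delta=o(\eta)$. Summing (A.7) gives
$$c\eta\sum_{t=a}^{\tau-1}J_t\le\varsigma\sum_{t=a}^{\tau-1}M_t+C\bar JZ .$$
Each term $M_t$ with $t<a+N$ is $O(L/\eta)$, by (A.5). To the others apply (B.6) with $k=N$.

The sum $\sum_{t=a}^HX_t^N$ has conditional mean zero, and its terms vanish for $t\ge\tau$. So (B.5) gives
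$$\mathbb E_a\Big[\varsigma\sum_{a\le t<\tau-N}X_t^N\Big]\le CNL/\eta .$$
Using (B.3) and (B.4), and dividing by $N$, we obtain
$$\eta\,\mathbb E_a\Lambda\le C\delta\,\mathbb E_aZ+CL/\eta. \tag{B.7}$$

*Step 3: movement is bounded by information.* Let $J_t^\circ=J(W_t\cap W_{t+h})$ and $\Gamma_t=P_t^h-\psi_tJ_t^\circ$. Then $\Gamma_t$ is $\mathcal F_t$-measurable, and $|\Gamma_t|\le CL/\eta$ for $a\le t<\tau$, by (3.1).

Suppose that $t+h<\tau$. Center the prices in $W_{t+h}$ at their mean on $W_t\cap W_{t+h}$ and apply Jensen's inequality. This gives
$$0\le J_{t+h}-J_t^\circ\le2\sum_{s=t+1}^{t+h}w_s .$$
By (A.1) and calmness, $|\psi_{t+h}-\psi_t|\le C\sqrt{\bar J/N}$. Combining these bounds with (A.7) at $t+h$ and with (B.6), we get
$$|X_t^h+\Gamma_t|\le C\Big[\bar J|z_{t+h+1}|+\sqrt{\bar J/N}\,J_{t+h}+\sum_{s=t+1}^{t+h}(\eta w_s+\delta v_s)\Big].$$
There are at most $h$ remaining times with $t<\tau\le t+h$. For these use (B.5) and the bound on $\Gamma_t$. Summing over $t$ and applying (B.3), (B.4) and then (B.7),
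$$\mathbb E_a\sum_{t=a}^{\tau-1}|X_t^h+\Gamma_t|\le Ch\big(\delta\,\mathbb E_aZ+\eta\,\mathbb E_a\Lambda+L/\eta\big)\le Ch\big(\delta\,\mathbb E_aZ+L/\eta\big).$$

Define
$$\Sigma=\sum_{t=a}^{\tau-1}\Big(\sum_{s=t+1}^{t+h}z_s^2\mathbf 1\{s\le\tau\}\Big)^{1/2}.$$
Apply Lemma 1 at each $t$, on the event $\{t<\tau\}\in\mathcal F_t$. There are at most $N^2$ such times, so
$$\mathbb E_a\Sigma\le CLh\big(\delta\,\mathbb E_aZ+L/\eta\big).$$
Every $s\in(a+h,\tau]$ lies in $h$ of the blocks defining $\Sigma$. Cauchy–Schwarz therefore gives
$$\Sigma\ge\sqrt h\,Z-Ch\sqrt{\bar J}.$$
Since $Lh\delta\le\sqrt{h/L}$, the term containing $\mathbb E_aZ$ can be absorbed for large $N$. We conclude that
$$\mathbb E_a\Sigma\le ChL^2/\eta,\qquad\mathbb E_aZ\le C\sqrt N/\eta. \tag{B.8}$$

*Step 4: duration.* Divide the periods after $a+h$ into stretches $(b,b+n_1]$. Call a stretch *started* if $b\le\tau$. Call it *active* if $b+n_1<\tau$ and the sum of $z_s^2$ over it exceeds $L^{-2}$.

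For each residue of $t$ modulo $h$, the blocks $(t,t+h]$ that meet an active stretch contribute at least $1/L$ to $\Sigma$. Each block meets at most two stretches. So the number of active stretches is at most $2L\Sigma/h$, which has mean at most $CL^3/\eta$.

By Lemma 2, a started stretch is, with conditional probability at least $1/2$, either active or such that $\tau\le b+n_1$. At most two started stretches are of the latter kind. Hence the expected number of started stretches is at most $CL^3/\eta$, and
$$\mathbb E_a(\tau-a)\le CNL^4/\eta. \tag{B.9}$$

*Step 5: tail bounds.* The bounds (B.8) and (B.9) hold conditionally from every starting time, and so from every stopping time in the stall. Both $Z$ and $\tau-a$ have bounded increments. Applying Markov's inequality successively $O(L)$ times gives
$$Z\le CL\sqrt N/\eta,\qquad \tau-a\le CNL^5/\eta$$
with probability at least $1-N^{-A-4}$. Take a union bound over $a$ and $\eta$, and intersect with $\mathcal E_H$. On $\mathcal E_H$, every $\eta$-stall starting at $a$ ends by $\tau$.

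By (A.2), the variation of $\bar p_t$ on $[a,\tau]$ is then at most $CL/(\eta\sqrt N)\le C\eta/L^4$. By calmness, $\varphi(\theta_t)$ varies by at most $C(L^5/(\eta N))^{1/2}=o(\eta)$. Thus $y_t$ varies by at most $\eta$. ∎

### Proof of Theorem 1

The claim is trivial for bounded $N$. Put $H=\min\{r,N^2\}$, relabel the last $H$ periods as $1,\dots,H$, and condition on the earlier history. We argue deterministically on the event of Lemma 3, with $\kappa$ chosen below. All times are at most $H$.

For $s\in W_t$ we have $x_s=(p_s-\bar p_t)+y_t+O(N^{-1/2})$. Hence, for any $I\subseteq W_t$ with $|I|\ge N/2$,
$$\big|R_t-|y_t|\big|\le C\sqrt{(1+J_t)/N},\qquad NR_t^2\le C\Big(1+J_t+\sum_{s\in I}x_s^2\Big). \tag{B.10}$$

*Step 1: errors grow by at most a constant factor per window.* Let $N\le t\le s\le t+N/2$, and take $I=W_s\cap W_t$ in (B.10). If $NR_s^2$ exceeds a large multiple of $NR_t^2+\sqrt{NL}$, then $J_s\ge\sqrt{NL}$. In that case (A.6) gives $x_{s+1}^2\le C\delta$. Since $NR^2$ grows by at most $x_{s+1}^2$ in one step, it follows that $NR_s^2\le C(NR_t^2+\sqrt{NL})$ throughout. Applying this twice,
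$$R_s\le C(R_t+\eta_0)\qquad\text{for }t\le s\le t+N. \tag{B.11}$$

*Step 2: a lasting error implies little information.* For large $\kappa$, we claim that if $t\ge2N$ and $R_s\ge\eta$ on $[t,t+N]$, then $J_t\le\kappa L/\eta^2$.

Suppose instead that $J_t>\kappa L/\eta^2$. By (A.1), some interval $I$ of length $N/2$, ending at $t'\in\{t-N/2,\,t-N/4,\,t\}$, has $J(I)\ge c\kappa L/\eta^2$. This interval stays in the window until $t'+N/2$. By (A.6), $x_s^2\le C\eta^2/\kappa$ for $t'<s\le t'+N/2$.

Whenever the latest $N/2$ errors satisfy this bound and $R_s\ge\eta$, (B.10) gives $J_s\ge cN\eta^2\ge\kappa L/\eta^2$. So the next error satisfies the same bound. By induction $R_{t'+N}^2\le C\eta^2/\kappa<\eta^2$, a contradiction.

*Step 3: small errors stay small.* We claim that if $t\ge2N$ and $R_t\le\eta$, then $R_s\le C_2\eta$ for all $s\ge t$, where $C_2$ does not depend on $\kappa$.

Consider a maximal later interval $[t_0,t_1]$ on which $R>\eta$. Then $R_{t_0}\le2\eta$. If $t_1<t_0+N$, use (B.11). Otherwise, Step 2 and (B.10) give $J_s\le\kappa L/\eta^2$ and $|R_s-|y_s||\le\eta/4$ on $[t_0,t_1-N]$.

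This interval is an $\eta$-stall for as long as $|y_s|\le\kappa\eta$. Since $|y_{t_0}|\le3\eta$, Lemma 3 keeps $|y_s|\le4\eta$ during the stall. The increments of $y$ are $o(\eta)$, so the limit $\kappa\eta$ is never crossed. Thus $R\le5\eta$ on $[t_0,t_1-N]$, and (B.11) covers the last $N$ periods.

*Step 4: large errors shrink.* Take $\kappa\ge2C_2+1$. Suppose that $t\ge2N$ and $R_t\le2\eta$, where $\eta$ and $2\eta$ are levels. Step 3 gives $R\le2C_2\eta$ thereafter. If $R>\eta$ throughout $[t,t_1]$, then $[t,t_1-N]$ is an $\eta$-stall, by Step 2 and (B.10). Lemma 3 therefore forces $R\le\eta$ at some time within $CNL^5/\eta$ periods.

At time $2N$, $R$ is below the largest level. Summing over levels and using Step 3 gives $R_H\le C_2\eta$ for every level with $H\ge CNL^5/\eta$. Choose the smallest such level. If there is none, the theorem is trivial. When $H=N^2$, we may take $\eta=\eta_0$. ∎

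### Proof of Remark 1

The boundary rule can act after period $t$ only if $|y_t|\ge\mu$, and $|y_t|\le R_t+CN^{-1/2}$. If $R_N\le c$ for a small enough $c$, then (B.11) and Step 3 give $R_t\le\mu/2$ for all $N\le t\le\min\{T,N^2\}$, on the event of Lemma 3. Theorem 1 and a union bound cover the later periods. ∎

### Proof of Theorem 2

Divide a calm interval of length $r$ into consecutive windows. By Theorem 1 with $A=1$, the expected loss in the $i$th complete window is at most
$$CN\min\{1,\ L^5N^{-1/2}+L^{10}/i^2\}.$$
An incomplete window costs at most $CN$. The total is at most $CL^5(r/\sqrt N+N)$. Summing over the $K$ intervals proves the regret bound.

Now split the horizon greedily into maximal calm intervals. Each interval but the last, together with the period following it, contains $s<t$ with $\|\theta_t-\theta_s\|^2>1/N$. These intervals $[s,t]$ overlap at most in endpoints, so $(K-1)/N\le B$. ∎

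## Appendix C: Proofs of the results in Section 4

Let $\mathcal G_k$ be the history before cycle $k$. It determines all prices in that cycle. In this appendix, $\bar p_k,\bar D_k,\hat\beta_k,\hat\theta_k,f_k$ refer to $I_k$.

We use the following result of Rudelson and Vershynin [16, Theorem 1.2]. If independent random variables have densities bounded by $K_0$, then any linear combination of them whose coefficient vector has unit Euclidean norm has a density bounded by $\sqrt2K_0$.

### Proof of Lemma 4

We may assume that $m$ is large. Put $\zeta_k=q_{k+1}-\bar p_k$. Up to a relocation of mass $1/(2m)$, the price distribution in cycle $k+1$ is an equal mixture of the distribution in cycle $k$ and a point mass at $q_{k+1}$. Hence, for some constant $C_3\ge1$,
$$V_{k+1}\ge V_k/2+\zeta_k^2/4-C_3/m .$$
With $\nu_k=\sqrt m\,(V_k+2C_3/m)$, this becomes
$$\nu_{k+1}\ge\nu_k/2+\sqrt m\,\zeta_k^2/4. \tag{C.1}$$

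Fix $0<\lambda<\min\{\mu,\ell/4\}$, and let $F_k=\{\zeta_k^2\le\lambda^2/(\sqrt m\,\nu_k)\}$. On $F_k$ we have $|\zeta_k|\le\lambda$. So (2.1) gives $V_k>0$, $f_k(2q_{k+1})=0$ and $|\hat\beta_k|\le2|\bar D_k|/\ell$. If also the mean shock in the cycle is at most 1 in modulus, then
$$|f_k(2\bar p_k)|=2|\hat\beta_k\zeta_k|\le C\lambda/\sqrt{mV_k}.$$

Given $\mathcal G_k$, the value $f_k(2\bar p_k)$ is affine in the shocks of the cycle. Its coefficients are $1/m+\bar p_k(p_s-\bar p_k)/(mV_k)$, and their Euclidean norm is at least $\ell/\sqrt{mV_k}$. The density bound therefore gives
$$\mathbb P(F_k\mid\mathcal G_k)\le C\lambda+2e^{-cm}\le2^{-r-1}$$
for small $\lambda$ and large $m$.

By (C.1), $\nu_{k+1}\ge\nu_k/2$ always. Outside $F_k$, $\nu_{k+1}\ge\nu_k/2+\lambda^2/(4\nu_k)\ge\lambda/2$. Thus
$$\mathbb E[\nu_{k+1}^{-r}\mid\mathcal G_k]\le\tfrac12\nu_k^{-r}+(2/\lambda)^r .$$
Since $V_1=(q_1-q_0)^2/4$, we get $\sup_k\mathbb E\nu_k^{-r}\le C$. The lemma follows because $\sqrt m\,\nu_k\le2C_3(1+mV_k)$. ∎

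### Proof of Theorem 3

For a complete cycle $k$, let $\bar\theta_k\in\Theta$ be the average parameter and $\theta_{k,j}$ the average over class $j$. Let $B_k$ be the quadratic variation within the cycle, so that $\sum_kB_k\le B$.

The cycle splits into $m_j$ equal consecutive blocks, each containing one period of class $j$. So $\|\theta_{k,j}-\bar\theta_k\|$ is at most the average diameter of $\boldsymbol\theta$ over these blocks. By Cauchy–Schwarz,
$$m_j\|\theta_{k,j}-\bar\theta_k\|^2\le B_k. \tag{C.2}$$

Suppose that $V_k>0$. Consider the vector $\big((1,p_s)\cdot(\hat\theta_k-\bar\theta_k)\big)_{s\in I_k}$. Its squared norm is at least $c\,mV_k\|\hat\theta_k-\bar\theta_k\|^2$. It is the orthogonal projection of
$$\big(\epsilon_s+(1,p_s)\cdot(\theta_s-\bar\theta_k)\big)_{s\in I_k}$$
onto the plane spanned by the constant vector and the price vector.

This plane is $\mathcal G_k$-measurable, so the norm of the projected noise has bounded conditional moments of every order. Vectors in the plane are constant on classes, so we may replace each $\theta_s$ by its class average before projecting. By (C.2), the projected drift then has squared norm at most $CnB_k$. Together with Lemma 4, this gives, for each fixed $r\ge1$,
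$$\mathbb E\min\{1,\|\hat\theta_k-\bar\theta_k\|^{2r}\}\le C\,\mathbb E\Big(\frac{1+nB_k}{1+mV_k}\Big)^r\le C\Big(\frac{1+nB_k}{\sqrt m}\Big)^r. \tag{C.3}$$
The first inequality also covers $V_k=0$. Taking $r=1$ and using (2.2) and $n\le C\sqrt m$,
$$\mathbb E\big(q_{k+1}-\varphi(\bar\theta_k)\big)^2\le C(m^{-1/2}+B_k).$$

Class $j$ is charged an initial price in the first $j+1$ cycles. In a later cycle $k$, its price is computed from cycle $k-j-1$. Let $O_{k,j}$ be the diameter of $\boldsymbol\theta$ over cycles $k-j-1,\dots,k$, restricted to the horizon. The expected loss in each such period is at most $C(m^{-1/2}+B_{k-j-1}+O_{k,j}^2)$. Grouping $k$ by residues modulo $j+2$ shows that $\sum_kO_{k,j}^2\le(j+2)B$. Therefore
$$\Delta_{\boldsymbol\theta}(T)\le C\sum_{j=0}^nm_j\Big[\frac T{m^{3/2}}+(j+2)(1+B)\Big]\le C\Big(\frac T{\sqrt m}+m(1+B)\Big).$$
The stated choice of $m$ gives $CB^{1/3}T^{2/3}$.

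Finally, suppose that $B\le T^{1/5}$. Then $(1+nB)/\sqrt m\le CT^{-1/15}\log(2T)$. The boundary rule can act only if $\|\hat\theta_k-\bar\theta_k\|\ge c$. By (C.3) with $r=31$ and a union bound, it is ever invoked with probability at most $C/T$. The policies with and without the rule agree until it is invoked, so their regrets differ by at most a constant. ∎
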